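\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\NN}{\mathsf{N}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{The Price of a Fixed Menu of Probes\\ in Zeroth-Order Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With independently sampled function values, two-point methods are known to reach an
$\varepsilon$-stationary point in $O(d^2\varepsilon^{-6})$ evaluations using Gaussian probes and
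$O(d^3\varepsilon^{-6})$ using coordinate probes. The gap has been attributed to a smoothing identity
that coordinates lack. We ask how rich a set of probe directions must be to close it, and determine
the answer up to universal constants in high dimension. For $d\le n\le2^d$, the best fixed menu of
$n$ directions has minimax complexity
\[
\Theta\Big(\frac{d^3}{\log(2n/d)}\cdot\frac{\sigma^2L^3\Delta}{\varepsilon^6}\Big).
\]
The lower bound covers every algorithm that observes noisy differences along the menu, however it
chooses centres, radii and directions. Thus the coordinate rate is optimal, polynomially many
directions save at most a logarithm, and the Gaussian rate requires $2^{\Omega(d)}$ directions. Random
signs attain that rate without a smoothing identity. The same argument gives the tight factors $d^3/s$
for $s$-sparse probes and $d^{5/2}/r$ for rank-$r$ probes of square matrices. For gradient estimation
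under a Lipschitz Hessian, sparsity of order $\sqrt d$ is necessary and sufficient to match Gaussian
probes. The main tool is a smooth function that behaves like a quadratic at typical points and is
almost constant on every line parallel to a menu direction.
\end{abstract}

\section{Introduction}

Consider a smooth nonconvex objective $F:\R^d\to\R$ that is accessed through \emph{comparisons}
\begin{equation}\label{eq:oracle}
Y=F(x+\mu u)-F(x-\mu u)+\xi,\qquad u\in\U .
\end{equation}
Here $\xi$ is fresh noise, the centre $x$ and radius $\mu$ are free, and the direction belongs to a
prescribed \emph{menu} $\U\subset\R^d\setminus\{0\}$. Restricted menus arise for several reasons.

\textbf{Sparse interventions.} In performative prediction \citep{perdomo}, a comparison is an A/B test
between two deployed decisions. A seller may require that the two arms differ in at most $s$ prices.

\textbf{Finite lists of probes.} Directions are often regenerated from a short seed, and some
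federated methods deliberately keep the list of seeds small \citep{qin}. Seeds of $b$ bits give a menu
of at most $2^b$ directions.

\textbf{Low-rank perturbations.} When the decision is a matrix, probes of small rank are cheap to
store and apply \citep{chen}.

\paragraph{Prior approaches and this work.}
\citet{hikima} prove the rate $d^2\varepsilon^{-6}$ for Gaussian and spherical probes, and
$d^3\varepsilon^{-6}$ for coordinate and Rademacher probes. In their analysis of \textsc{Piso},
\citet{chayti} cover a general probe distribution and express the dimension factor as a product
$\varsigma^2\chi_1^2$ of a noise constant and a bias constant. They trace the extra $d$ for coordinates
to the failure of a \emph{smoothing identity}, which says that the mean of the estimator is the
gradient of a convolution of $F$. Their formula invites a design question: how small can the dimension
factor be when the probes come from a given menu? Upper bounds alone cannot decide whether the extra
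$d$ belongs to the directions, the estimator or the analysis. We show that it belongs to the
directions. The obstruction is the number of menu elements needed to capture a fixed fraction of a
random vector.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.2em,itemsep=1pt]
\item We attach to every menu a \emph{capture number} $m(\U)$, and construct a smooth well whose
gradient changes by $O(m(\U)^{-1/2})$ along every line parallel to the menu (\S\ref{sec:method}).
\item We prove that finding a stationary point takes $\Omega(d^2(m(\U)+1)\varepsilon^{-6})$
comparisons. A one-probe method matches this for the best menu of each size, for sparse probes and
for low-rank probes (\S\ref{sec:theory}). In particular, the Rademacher rate improves from $d^3$ to
$d^2$.
\item Under a Lipschitz Hessian, we show that estimating a gradient with $s$-sparse probes costs
$\Theta((d^2+d^{5/2}/s)\varepsilon^{-3})$ (\S\ref{sec:hessian}).
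\item We show that the price depends on the menu being fixed in advance. One random orthonormal
frame, never redrawn, attains the Gaussian rate up to a logarithm (\S\ref{sec:frame}).
\end{itemize}

\section{From smoothing identities to sparse approximation}\label{sec:method}

\paragraph{Setting and notation.}
A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive universal
constants, and $g\sim\mathcal N(0,I_d/d)$. Let $\Sigma_m$ be the set of linear combinations of at most
$m$ elements of $\U$, with $\Sigma_0=\{0\}$. It is a union of subspaces, so the seminorm
\begin{equation}\label{eq:seminorm}
|x|_m:=\sup\{\inner{x}{\zeta}:\zeta\in\Sigma_m,\ \|\zeta\|\le1\}
\quad\text{satisfies}\quad
\dist(x,\Sigma_m)^2=\|x\|^2-|x|_m^2 .
\end{equation}
For a universal constant $\alpha\in(0,10^{-3}]$, fixed in \eqref{eq:alpha}, the \emph{capture number}
is
\[
m(\U):=\max\big\{m\in\{0,\dots,d\}:\ \E|g|_m\le\alpha\big\}.
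\]
Rich menus have small capture numbers. The coordinate axes have $m(\U)=\Theta(d)$, and the menu of all
directions has $m(\U)=0$.

\paragraph{An estimator between coordinates and signs.}
Algorithm~\ref{alg} perturbs one block of at most $k$ coordinates by random signs. It uses coordinate
probes at $k=1$ and the simultaneous perturbations of \citet{spall} at $k=d$.

\begin{algorithm}[t]
\caption{Stochastic gradient descent with block-sign probes}\label{alg}
\begin{algorithmic}[1]
\Require $x_0=0$, radius $\mu$, step size $\eta$, a partition of $[d]$ into $J=\lceil d/k\rceil$ blocks
of size at most $k$
\For{$t=0,\dots,N-1$}
\State Draw a block uniformly; let $u$ have independent uniform signs on it and zeros elsewhere
\State Obtain $Y$ from \eqref{eq:oracle} at centre $x_t$, and set $\widehat g\gets JYu/(2\mu)$
\State $x_{t+1}\gets x_t-\eta\widehat g$
\EndFor
\State \Return a uniformly chosen point among $x_0,\dots,x_{N-1}$
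\end{algorithmic}
\end{algorithm}

\begin{lemma}[Block-sign probes]\label{lem:block}
If $F$ is $L$-smooth and the noise is centred with variance at most $\sigma^2$, then at any centre $x$,
\[
\|\E\widehat g-\nabla F(x)\|\le2L\mu\sqrt d,\qquad
\E\|\widehat g\|^2\le4d\|\nabla F(x)\|^2+2d^2kL^2\mu^2+\frac{d^2\sigma^2}{k\mu^2}.
\]
\end{lemma}

The bias bound is the same for every $k$, while the noise term falls as $1/k$. This gives the
dimension factor $d^3/k$ with at most $J2^{k-1}$ directions, counted up to sign. The question is
whether a better menu, or a better use of one, can do more.

\paragraph{A well that the menu cannot see.}
Against coordinate probes one can use a separable function that is quadratic in each coordinate up to
scale $d^{-1/2}$ and flat beyond it. An arbitrary menu has no product structure, and its elements may
be strongly correlated. Nevertheless such a function always exists.

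\begin{lemma}[Insensitive well]\label{lem:well}
For every menu $\U$ and integer $m\ge0$, with $\ell:=\lfloor m/2\rfloor$, there is a function
$W:\R^d\to[0,2]$ such that
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item $W$ is $2$-smooth and $\|\nabla W\|\le2$;
\item $W(x)=2$ whenever $\dist(x,\Sigma_\ell)\ge2$;
\item $\|\nabla W(x)-2x\|\le4|x|_m$ whenever $\|x\|\le1$;
\item $\|\nabla W(x+tu)-\nabla W(x)\|^2\le32/(m+1)$ for all $x\in\R^d$, $t\in\R$ and $u\in\U$.
\end{enumerate}
\end{lemma}

\paragraph{Why this hides the gradient.}
Take $m=m(\U)$ and translate the well by a random vector $w$ of norm about $1/2$. By (iii), the
gradient of $W(\cdot-w)$ at the origin is close to $-2w$, so learning it means locating $w$. At unit
noise this requires Fisher information of total trace $\Omega(d^2)$. By (iv), one comparison supplies
only $O(1/(m+1))$. Since (iv) holds for all centres and radii, adaptivity does not help.

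\section{Complexity}\label{sec:theory}

\begin{assumption}[Smoothness]\label{as:smooth}
$F$ is $L$-smooth and $F(0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}[Oracle]\label{as:oracle}
The algorithm chooses $(x,\mu,u)$ adaptively, possibly at random, and observes only $Y$ in
\eqref{eq:oracle}. Given the past and the query, $\xi$ has mean zero and variance at most $\sigma^2$.
\end{assumption}

\begin{assumption}[High dimension]\label{as:regime}
With $K:=L\Delta/\varepsilon^2$ and $S:=L\sigma/\varepsilon^2$, we have $K\ge C$, $S\ge1$ and
$d\ge CK^2\log(2dS)$ for a sufficiently large universal $C$.
\end{assumption}

Observing only the difference is essential: with individual values and free centres, a restriction on
directions would be vacuous. \textsc{Piso} and the two-point estimators of \citet{hikima} use function
values only through \eqref{eq:oracle}. The difference is also what remains of an A/B test after
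removing an unknown shock common to both arms.

Let $\NN(\U)$ be the least number of comparisons with which some algorithm returns $\widehat x$
satisfying $\PP(\|\nabla F(\widehat x)\|\le\varepsilon)\ge2/3$ on every instance of
Assumptions~\ref{as:smooth}--\ref{as:oracle}.

\begin{theorem}[Main]\label{thm:main}
(a) Under Assumption~\ref{as:regime}, every menu satisfies
\[
\NN(\U)\ \ge\ c\,d^2\big(m(\U)+1\big)\,\frac{\sigma^2L^3\Delta}{\varepsilon^6},
\]
even when the noise is i.i.d.\ Gaussian.

(b) For all $1\le k\le d$ and $K,S\ge1$, Algorithm~\ref{alg} with suitable $\mu,\eta$ succeeds after
$C\,(d^3/k)\,\sigma^2L^3\Delta\,\varepsilon^{-6}$ comparisons.
\end{theorem}

\subsection{Menus and their complexities}

\begin{corollary}[Tight rates]\label{cor:rates}
Under Assumption~\ref{as:regime}, put $\mathsf R:=\sigma^2L^3\Delta/\varepsilon^6$. Up to universal
constants,
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=2pt]
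\item $\min_{|\U|\le n}\NN(\U)\asymp d^3\mathsf R/\log(2n/d)$ for every $d\le n\le2^d$;
\item $\NN(\U)\asymp d^3\mathsf R/s$ for the menu of all $s$-sparse vectors, $1\le s\le d$;
\item $\NN(\U)\asymp d^3\mathsf R/(rd_2)$ for the menu of all $d_1\times d_2$ matrices of rank at most
$r$, where $d=d_1d_2$ and $1\le r\le d_1\le d_2$.
\end{enumerate}
\end{corollary}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llc@{}}
\toprule
Menu & Earlier upper bound & This work\\
\midrule
Coordinate axes & $O(d^3)$ \citep{hikima,chayti} & $\Theta(d^3)$\\
Sign vectors & $O(d^3)$ \citep{hikima} & $\Theta(d^2)$\\
All directions & $O(d^2)$ \citep{hikima,chayti} & $\Theta(d^2)$\\
Best menu of size $n$ & & $\Theta(d^3/\log(2n/d))$\\
$s$-sparse vectors & & $\Theta(d^3/s)$\\
Square matrices of rank $\le r$ & & $\Theta(d^{5/2}/r)$\\
\bottomrule
\end{tabular}
\caption{The dimension factor multiplying $\varepsilon^{-6}$ under Lipschitz gradients. The lower
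bounds use Assumption~\ref{as:regime}.}
\end{table}

By (a), a fixed generator that maps $b$-bit seeds to directions has worst-case factor
$\Omega(d^3/b)$. This statement is information-theoretic: the hard objective depends on the generator
and need not be efficiently computable.

\paragraph{The role of the smoothing identity.}
Sign vectors attain $d^2$ and violate the identity. Indeed, for $F(x)=\sin\inner{\omega}{x}$ their mean
estimator at $0$ has entries $\mu^{-1}\tan(\mu\omega_i)\prod_j\cos(\mu\omega_j)$. This vector is
generally not parallel to $\omega$, whereas the gradient of any convolution of $F$ is. Conversely,
coordinate probes acquire an exact identity once the centre is randomized. Let $\zeta$ be uniform on
$[-1,1]^d$, and difference along the $i$th axis at $x+\mu(\zeta-\zeta_ie_i)$. The mean difference
quotient is $\partial_i\E F(x+\mu\zeta)$, yet the lower bound $d^3$ still applies.

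\paragraph{Partially informed problems.}
Suppose $k$ divides $d$. In the notation of \citet{chayti}, the block-sign vector scaled by $\sqrt J$
serves as both probe and score. It has the same moment constants as their coordinate family, and
Lemma~\ref{lem:block} gives $\chi_1=2d/\sqrt k$. Their factor $\varsigma^2\chi_1^2$ becomes $4d^3/k$.
A known gradient component cannot improve this factor in the worst case. Indeed, our instances with
zero known component show that Theorem~\ref{thm:main}(a) holds in their model with $L$ replaced by any
residual smoothness $L_v\le L$.

\subsection{Lipschitz Hessians}\label{sec:hessian}

With a Lipschitz Hessian, the dimension factors in \citet{hikima} and \citet{chayti} are $d^{5/2}$ for
coordinates and $d^2$ for Gaussian probes. Both come from the cost of estimating a gradient, which we
now determine. Let $\NN^\nabla(\U)$ be the least number of comparisons needed to estimate
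$\nabla F(0)$ within $\varepsilon$ with probability $2/3$, for every $F$ with a $Q$-Lipschitz Hessian
and $\|\nabla F(0)\|\le M$.

\begin{theorem}[Gradient estimation]\label{thm:hessian}
Let $d\ge C$ and $\varepsilon\le\min\{M/C,\ \sigma^2Q/M^2\}$. Every menu satisfies
\[
\NN^\nabla(\U)\ge c\,\big(d^2+d^{3/2}m(\U)\big)\,\frac{\sigma^2Q}{\varepsilon^3}.
\]
For the $s$-sparse vectors, $\NN^\nabla(\U)\asymp(d^2+d^{5/2}/s)\,\sigma^2Q/\varepsilon^3$. The upper
bound uses at most $(4d/s)^s$ directions.
\end{theorem}

One more derivative therefore lowers the sparsity needed for the Gaussian rate from $d$ to $\sqrt d$.
The logarithm of the required menu size lies between $c\sqrt d$ and $C\sqrt d\log d$.

\subsection{A frame drawn once}\label{sec:frame}

In Theorem~\ref{thm:main} the objective is chosen after the menu, so every fixed orthonormal frame
costs $d^3$. Now suppose a frame is drawn at random after $F$ is fixed and is reused throughout the
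run. The iterates then depend on the frame, and might be led to points where it is strongly biased.
This costs at most a logarithm.

\begin{proposition}[One random frame]\label{prop:frame}
Let $d\ge3$ and $K,S\ge1$. There is an algorithm that draws one uniformly random orthonormal frame,
compares only along its $d$ columns, and succeeds with probability $2/3$ on every instance of
Assumptions~\ref{as:smooth}--\ref{as:oracle} after
$Cd^2\log(dK)\,\sigma^2L^3\Delta\,\varepsilon^{-6}$ comparisons.
\end{proposition}

\section{Related work}

\paragraph{Choosing the probes.}
The closest works are \citet{hikima} and \citet{chayti}, whose bias analyses build on
\citet{berahas}. \citet{liu} obtain $d^2\varepsilon^{-6}$ with spherical probes, improve this to
$d^2\varepsilon^{-9/2}$ under a Lipschitz Hessian, and ask for lower bounds. \citet{ma} characterize
probe laws of minimum variance as the radius vanishes, and \citet{feng} analyse estimators built on
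random orthogonal directions. Minimax questions for noisy finite differences are studied by
\citet{lam} and \citet{alabdulkareem}. We know of no earlier lower bound that quantifies the cost of an
arbitrary restricted menu.

\paragraph{Lower bounds for stationarity.}
Randomly rotated chains, and the bounded map that protects them from distant queries, are due to
\citet{carmon}. \citet{xia} prove $\Omega(d\varepsilon^{-4})$ with reusable samples and
$\Omega(d\varepsilon^{-2})$ with exact values, both for unrestricted directions. They make each link of
a chain require a new direction-estimation task, and add the costs by simulating prefixes. Our proof
has the same architecture, with a different link. A usual spatial cutoff cannot be used to switch the
hidden signal on and off, because one long comparison across the cutoff would reveal that signal.
Lemma~\ref{lem:well} provides a link that is both localized and insensitive.

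\paragraph{Regularization and information inequalities.}
The well combines two classical operations: inf-convolution with a metric \citep{mcshane}, here the
number of menu directions separating two points, and the regularization of \citet{lasry}. Bounding
mutual information by Fisher information through a logarithmic Sobolev inequality goes back to
Efroimovich; see \citet{aras}. The width estimates behind Corollary~\ref{cor:rates} are standard in
sparse recovery \citep{vershynin}.

\section{Conclusion}

For smooth nonconvex optimization from noisy comparisons, the best menu of $n$ directions saves a
factor of order $\log(2n/d)$ over coordinates, until the Gaussian rate is reached at exponential size.
The same obstruction fixes the cost of sparse and low-rank probes.

Three extensions remain open. Our optimization lower bound needs high dimension, so it does not
describe $\varepsilon\to0$ at fixed $d$. Under a Lipschitz Hessian we prove tight bounds for gradient
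estimation only. Finally, Proposition~\ref{prop:frame} updates after a full pass through the frame, and
does not analyse the one-probe cycling variant of \textsc{Piso}.

\appendix

\section{Overview of the appendix and standard facts}

Appendix~\ref{app:block} proves the upper bound. Appendices~\ref{app:well} and~\ref{app:info} construct
the well and bound the information it releases. Appendix~\ref{app:main} chains the wells.
Appendices~\ref{app:complexity} and~\ref{app:frame} prove the remaining statements. We use four
standard facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=2.6em,itemsep=2pt]
\item If $\frac\Lambda2\|x\|^2+h$ and $\frac\Lambda2\|x\|^2-h$ are convex on $\R^d$, then $h$ is
$\Lambda$-smooth. If $h\ge0$ is $\Lambda$-smooth, then $\|\nabla h\|^2\le2\Lambda h$.
\item Let $X$ be $g$, or a uniform unit vector in a subspace of dimension at least $d/2$, or a Haar
element of $SO(d)$ with the Frobenius metric. For $1$-Lipschitz $h$,
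$\PP(|h(X)-\E h(X)|>t)\le2e^{-cdt^2}$ \citep{vershynin,meckes}. Hence for $q$ such functions,
$\E\max_ih_i(X)\le\max_i\E h_i(X)+C\sqrt{\log(2q)/d}$.
\item For $w\sim\mathcal N(0,\tau^2I_d)$ and positive integrable $h\in C^1$,
$\operatorname{Ent}h:=\E[h\log h]-\E h\log\E h\le\frac{\tau^2}2\E[\|\nabla h\|^2/h]$ \citep{gross}.
\item $\PP(\|g-a\|\le r)\le(\sqrt e\,r)^d$ for all $a$. This follows by multiplying the maximal
density by the volume of the ball.
\end{enumerate}

\section{Block-sign probes}\label{app:block}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Fix a block $I$ and let $\E_I$ denote expectation given that block. For $i\in I$, let $u^{(i)}$ be $u$
with its $i$th entry set to zero. The factor $J$ cancels the probability of choosing $I$. By symmetry
of $u$, and then by averaging over $u_i$,
\[
\E\widehat g_i=\frac1\mu\E_I[F(x+\mu u)u_i]
=\E_I\,\frac12\int_{-1}^1\partial_iF(x+\mu u^{(i)}+t\mu e_i)\,dt .
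\]
This differs from $\E_I\partial_iF(x+\mu u)$ by at most $L\mu$, since
$\frac12\int_{-1}^1|t-u_i|\,dt=1$. Also $\|\E_I\nabla F(x+\mu u)-\nabla F(x)\|\le L\mu\sqrt{|I|}$. The
bias restricted to $I$ therefore has norm at most $2L\mu\sqrt{|I|}$. Summing squares over blocks proves
the first claim.

Write $Y/(2\mu)=\inner{\nabla F(x)}{u}+b+\xi/(2\mu)$, where $|b|\le L\mu k/2$ by Taylor's theorem.
Since $\E uu^\top=I_d/J$,
\[
\E\|\widehat g\|^2\le J^2k\Big(\frac{2\|\nabla F(x)\|^2}{J}+\frac{L^2\mu^2k^2}{2}
+\frac{\sigma^2}{4\mu^2}\Big).
\]
The second claim follows from $Jk\le2d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose
\[
\mu=\frac{\varepsilon}{9L\sqrt d},\qquad
\mathsf V=\frac{82d^3\sigma^2L^2}{k\varepsilon^2},\qquad
\eta=\frac{\varepsilon^2}{18L\mathsf V},\qquad
N=\Big\lceil\frac{36\Delta}{\eta\varepsilon^2}\Big\rceil .
\]
As $S\ge1$ and $k\le d$, we have $\mathsf V\ge82d^2\varepsilon^2$ and $\eta\le1/(8dL)$. By
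Lemma~\ref{lem:block}, the bias is at most $2\varepsilon/9$ and
$\E\|\widehat g\|^2\le4d\|\nabla F\|^2+\mathsf V$. Smoothness gives
\[
\E F(x_{t+1})\le\E F(x_t)-\frac\eta4\E\|\nabla F(x_t)\|^2
+\frac\eta2\Big(\frac{2\varepsilon}9\Big)^2+\frac{L\eta^2\mathsf V}2 .
\]
Summing over $t$ yields
$\E\|\nabla F(\widehat x)\|^2\le4\Delta/(\eta N)+8\varepsilon^2/81+2L\eta\mathsf V\le\varepsilon^2/3$.
Markov's inequality completes the proof.
\end{proof}

\section{The insensitive well}\label{app:well}

\begin{proof}[Proof of Lemma~\ref{lem:well}]
Let $\|\zeta\|_0$ be the least $j$ with $\zeta\in\Sigma_j$, and $+\infty$ if there is none. Put
$\lambda:=2/(\ell+1)\le4/(m+1)$ and define
\[
V(y):=\min\Big\{2,\ \inf_\zeta\big[\tfrac12\|y-\zeta\|^2+\lambda\|\zeta\|_0\big]\Big\},
\qquad
W(x):=\sup_y\big\{V(y)-\|x-y\|^2\big\}.
\]
Then $0\le V\le W\le2$. Every $\zeta\notin\Sigma_\ell$ has $\lambda\|\zeta\|_0\ge2$, and $\zeta=0$ is
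allowed, so
\begin{equation}\label{eq:Vbounds}
\min\{2,\tfrac12\dist(y,\Sigma_\ell)^2\}\le V(y)\le\tfrac12\|y\|^2 .
\end{equation}

\emph{(i) Smoothness.} The function $W+\|x\|^2$ is a supremum of affine functions, hence convex.
Expanding squares gives
\begin{equation}\label{eq:Wconcave}
W(x)-\|x\|^2=\sup_y\big\{V(y)-\tfrac12\|y\|^2-\tfrac12\|y-2x\|^2\big\}.
\end{equation}
The function $V-\frac12\|y\|^2$ is an infimum of concave functions. The expression in braces is
therefore jointly concave in $(x,y)$, and its supremum over $y$ is concave in $x$. By (F1), $W$ is
$2$-smooth. Applying (F1) to $W$ and $2-W$ gives $\|\nabla W\|^2\le4\min\{W,2-W\}\le4$.

\emph{(ii) Support.} This follows from \eqref{eq:Vbounds} and $V\le W\le2$.

\emph{(iii) Quadratic behaviour.} The function $h(x):=\|x\|^2-W(x)$ is $4$-smooth. It is nonnegative
everywhere by \eqref{eq:Vbounds} and \eqref{eq:Wconcave}. For $\|x\|\le1$, take $y=2x$ in
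\eqref{eq:Wconcave} and use \eqref{eq:Vbounds} and \eqref{eq:seminorm}:
\[
h(x)\le2\|x\|^2-V(2x)\le2\|x\|^2-2\dist(x,\Sigma_\ell)^2\le2|x|_m^2 .
\]
By (F1), $\|\nabla h(x)\|^2\le16|x|_m^2$.

\emph{(iv) Insensitivity.} Since $\|\zeta\pm tu\|_0\le\|\zeta\|_0+1$, we have
$|V(y+tu)-V(y)|\le\lambda$ for all $y$. Translating $y$ in the definition of $W$ shows that
$D(x):=W(x+tu)-W(x)$ also satisfies $|D|\le\lambda$ on all of $\R^d$. The functions $\lambda\pm D$ are
nonnegative and $4$-smooth. By (F1),
$\|\nabla D\|^2\le8\min\{\lambda-D,\lambda+D\}\le8\lambda\le32/(m+1)$.
\end{proof}

The support of $2-W$ can be unbounded. The next lemma shows that a randomly placed copy is still hard
to hit.

\begin{lemma}[Random translates]\label{lem:miss}
Let $m=m(\U)$ and $\ell=\lfloor m/2\rfloor$. Let $f$ be a uniform unit vector in a subspace of
dimension at least $d/2$. Then, for every $a\in\R^d$,
\[
\PP(|f|_m>1/4)\le Ce^{-cd},\qquad \PP\big(\dist(a-10f,\Sigma_\ell)\le3\big)\le Ce^{-cd}.
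\]
\end{lemma}

\begin{proof}
Let $P$ project onto the subspace. Jensen's inequality gives
$\E\|Pg\|\cdot\E|f|_m=\E|Pg|_m\le\E|g|_m\le\alpha$, and $\E\|Pg\|\ge1/2$. So $\E|f|_m\le2\alpha$, and
(F2) gives the first bound.

Let $f'$ be an independent copy of $f$. If both satisfy the second event, then
$\dist(f-f',\Sigma_m)\le0.6$, because $\Sigma_\ell-\Sigma_\ell\subset\Sigma_m$. Outside an event of
probability $Ce^{-cd}$ we have $\|f-f'\|\ge1$ and $|f-f'|_m\le1/2$. By \eqref{eq:seminorm}, that
distance is then at least $\sqrt{3/4}>0.6$. Hence the square of the second probability is at most
$Ce^{-cd}$.
\end{proof}

\section{The information lemma}\label{app:info}

\begin{lemma}[Locating a Gaussian vector]\label{lem:info}
Let $w\sim\mathcal N(0,I_d/(4d))$. Suppose we observe $Y_i=h_i(w;Y_1,\dots,Y_{i-1})+\xi_i$ for
$i\le N$, where the $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $w$. Assume
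each $h_i$ is $C^1$ in $w$ with $\|\nabla_wh_i\|^2\le\mathsf B$. Then any list of at most $e^{d/2}$
points computed from $Y$ contains a point within $1/20$ of $w$ with probability at most
\[
\frac{N\mathsf B}{4d^2\sigma^2}+\frac2d .
\]
\end{lemma}

\begin{proof}
Let $p(y\mid w)$ be the density of the observations. The score
$\nabla_w\log p(Y\mid w)=\sigma^{-2}\sum_i\xi_i\nabla_wh_i$ is a sum of martingale differences. By
(F3), the mutual information satisfies
\[
I(w;Y)=\int\operatorname{Ent}p(y\mid\cdot)\,dy
\le\frac1{8d}\E\|\nabla_w\log p(Y\mid w)\|^2\le\frac{N\mathsf B}{8d\sigma^2}.
\]
Under the product of the marginals of $w$ and $Y$, (F4) bounds the probability of success by
$e^{d/2}(\sqrt e/10)^d\le e^{-d/2}$. If $p_*$ is its probability under the joint law, data processing
for relative entropy gives $p_*d/2\le I(w;Y)+\log2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:main}

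We build a function with $T$ traps. Each trap is left through a small gate, whose position is
revealed only by an insensitive well. Throughout, $m=m(\U)$, $\ell=\lfloor m/2\rfloor$ and
$d\ge CT^2$. Set
\[
\delta:=\alpha^2/\sqrt T,\qquad R:=20\sqrt T .
\]

\subsection{The chain of traps}

Fix smooth functions $A,B:\R\to\R$ such that $A(y)=y$ on $[-1,1]$, $A=0$ outside $[-2,2]$, $B=1$ on
$[9,11]$ and $B=0$ outside $[8,12]$. Choose a universal $\kappa>0$ so that every partial derivative of
$\kappa\sum_{j<T}A(y_j)B(y_{j+1})$ has absolute value at most $1/4$.

Fix also a smooth radial cutoff $\chi$, with a profile independent of $d$, equal to $1$ for
$\|x\|\le1/20$ and to $0$ for $\|x\|\ge1/10$. Let $C_0$ be a universal bound on the gradient and
Hessian norms of $x\mapsto\inner fx\chi(x)$ for unit $f$. Neither $\kappa$ nor $C_0$ involves $\alpha$.
We now fix $\alpha>0$ such that
\begin{equation}\label{eq:alpha}
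\alpha\le\min\{10^{-3},\kappa/6\},\qquad 32\alpha+2C_0\sqrt\alpha<1/20 .
\end{equation}

Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(y)=\min\{10,2(y-\delta)_+\}$. Checking its three
pieces gives
\begin{equation}\label{eq:phi}
|y-\varphi'(y)|\ge\dist(y,\{0,10\})-2\delta,\qquad y-\varphi'(y)\le\delta\quad\text{for }y\le10 .
\end{equation}
For $y\in\R^T$ put
\[
\Psi(y):=\sum_{j\le T}\varphi(y_j)+\kappa\sum_{j<T}A(y_j)B(y_{j+1}).
\]
Each coordinate occurs in at most three terms, so $\Psi$ is $C$-smooth. Also $\Psi(0)=0$,
$\|\nabla\Psi\|\le11\sqrt T$, and
\begin{equation}\label{eq:prefix}
\Psi(y)=\Psi(y_1,\dots,y_t,0,\dots,0)\qquad\text{if }|y_j|\le\delta\text{ for all }j>t .
\end{equation}

Fix a smooth, concave, nondecreasing $\varrho$ with $\varrho(r)=r$ on $[0,1]$ and $\varrho$ constant on
$[2,\infty)$. The map $\pi(x):=R\varrho(\|x\|/R)\,x/\|x\|$ is the identity for $\|x\|\le R$. It
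satisfies $\|\pi\|\le2R$ and $\|D\pi\|\le1$, and $D\pi$ is $(C/R)$-Lipschitz.

Let $f_1,\dots,f_T$ be a uniformly random orthonormal family, and let $\Pi$ project onto its span.
Define
\[
y_j(x):=\inner{f_j}{\pi(x)},\qquad G(x):=\tfrac12\|x\|^2-\Psi(y(x)),\qquad
z_t:=10(f_1+\dots+f_t),
\]
with $z_0=0$. By the bounds above, $G$ is $C$-smooth, $G(0)=0$ and $G\ge-440T$.

\begin{lemma}[Traps]\label{lem:traps}
If $\|\nabla G(x)\|\le3\alpha$, then $\|x\|<R$ and, for some $t\in\{0,\dots,T\}$,
\[
(I-\Pi)x=(I-\Pi)\nabla G(x),\qquad\|\Pi x-z_t\|\le\|\Pi\nabla G(x)\|+2\alpha^2 .
\]
In particular $\|x-z_t\|\le4\alpha$. If $t<T$, then also $\inner{f_{t+1}}{\nabla G(x)}\le\alpha^2$.
\end{lemma}

\begin{proof}
For $\|x\|\ge R$ we have $\|\nabla G(x)\|\ge9\sqrt T$. So $\|x\|<R$, and $\pi$ is the identity near
$x$. This gives the first identity, and $\inner{f_j}{\nabla G(x)}=y_j-\partial_j\Psi(y)$.

By \eqref{eq:phi}, each $y_j$ is within $3\alpha+1/4+2\delta<1$ of $0$ or $10$. Call it low or high
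accordingly. If a low $y_j$ were followed by a high $y_{j+1}$, then
\[
y_j-\partial_j\Psi(y)=y_j-\varphi'(y_j)-\kappa\le\delta-\kappa<-3\alpha,
\]
a contradiction. Hence the high coordinates are exactly $y_1,\dots,y_t$ for some $t$. Every product
$A(y_j)B(y_{j+1})$ then vanishes near $y$, so $\inner{f_j}{\nabla G(x)}=y_j-\varphi'(y_j)$. The
remaining claims follow from \eqref{eq:phi} and $2\delta\sqrt T=2\alpha^2$.
\end{proof}

\subsection{Wells and gates}

Draw $w_0,\dots,w_{T-1}\sim\mathcal N(0,I_d/(4d))$ independently of each other and of the $f_j$. For
$t<T$, set $p_t:=z_t+2\alpha w_t$ and
\[
W_t(x):=\alpha\big(W(x-z_t-w_t)-2\big),\qquad
H_t(x):=\alpha^{3/2}\inner{f_{t+1}}{x-p_t}\,\chi\Big(\frac{x-p_t}{\alpha}\Big).
\]
The function $H_t$ vanishes outside the \emph{gate} $\Gamma_t:=\{x:\|x-p_t\|\le\alpha/10\}$. Its
gradient has norm at most $C_0\alpha^{3/2}$, and it is $C_0\sqrt\alpha$-smooth. Put $W_T=H_T=0$ and
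$\Gamma_T=\emptyset$. The hard function is
\[
F:=G+\sum_{t<T}(W_t-H_t).
\]

Let $\mathcal E$ be the event that
\[
\|w_t\|\le1,\quad|w_t|_m\le\alpha,\quad\|\Pi w_t\|\le\alpha\quad(t<T),
\qquad\dist(z_t-z_j,\Sigma_m)\ge9\quad(t\ne j).
\]
The first three quantities have means at most $1/2$, $\alpha/2$ and $\sqrt{T/(4d)}$. The vector
$z_t-z_j$ has a uniform direction and length at least $10$. Thus (F2), Lemma~\ref{lem:miss} and
\eqref{eq:seminorm} give $\PP(\mathcal E)\ge1-CT^2e^{-cd}\ge0.9$.

Let $\Omega_t:=\{x:\dist(x-z_t,\Sigma_\ell)\le3\}$. On $\mathcal E$ these sets are at distance at least
$3$ from one another, and both $W_t$ and $H_t$ vanish outside $\Omega_t$, the former by
Lemma~\ref{lem:well}(ii). So at most one index $t$ contributes near any point. Consequently, on
$\mathcal E$,
\begin{equation}\label{eq:class}
F\text{ is $L_0$-smooth},\qquad F(0)-\inf F\le\Delta_0T,
\end{equation}
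for universal constants $L_0,\Delta_0\ge1$.

\begin{lemma}[Only the last trap is stationary]\label{lem:stationary}
On $\mathcal E$, if $\|\nabla F(x)\|\le\alpha^2$ then $y_T(x)\ge9$.
\end{lemma}

\begin{proof}
We have $\|\nabla G(x)\|\le\alpha^2+2\alpha+C_0\alpha^{3/2}\le3\alpha$. Take $t$ from
Lemma~\ref{lem:traps}. If $t=T$ we are done, so suppose $t<T$. Since $\|x-z_t\|\le4\alpha$, we have
$F=G+W_t-H_t$ near $x$.

\emph{Step 1: the well forces $x$ into the gate.} By Lemma~\ref{lem:well}(i) and (iii),
\begin{equation}\label{eq:pull}
\|\nabla W_t(x)+2\alpha w_t\|\le\alpha\big(2\|x-z_t\|+4|w_t|_m\big)\le12\alpha^2 .
\end{equation}
Hence $\nabla G(x)=2\alpha w_t+\rho$ with $\|\rho\|\le13\alpha^2+C_0\alpha^{3/2}$. By
Lemma~\ref{lem:traps},
\[
x-p_t=(\Pi x-z_t)-2\alpha\Pi w_t+(I-\Pi)\rho,\qquad\|\Pi x-z_t\|\le4\alpha^2+\|\rho\| .
\]
Therefore $\|x-p_t\|\le6\alpha^2+2\|\rho\|<\alpha/20$, by \eqref{eq:alpha}.

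\emph{Step 2: the gate pushes $x$ onward.} In this ball the cutoff equals one, so
$\nabla H_t(x)=\alpha^{3/2}f_{t+1}$. By \eqref{eq:pull} and $\|\Pi w_t\|\le\alpha$, we have
$\inner{f_{t+1}}{\nabla W_t(x)}\le14\alpha^2$. With Lemma~\ref{lem:traps},
\[
\inner{f_{t+1}}{\nabla F(x)}\le15\alpha^2-\alpha^{3/2}<-\alpha^2 ,
\]
a contradiction.
\end{proof}

\subsection{Adding the costs of the stages}

\begin{lemma}[Normalized lower bound]\label{lem:normalized}
Let the noise be i.i.d.\ $\mathcal N(0,\sigma_0^2)$. Put
$N_1:=\lfloor d^2(m+1)\sigma_0^2\rfloor$ and $N:=\lfloor N_1T/2\rfloor$. Suppose $N_1\ge2$ and
$d\ge CT^2\log(N_1T)$. Then every algorithm making $N$ comparisons satisfies
\[
\PP\big(\mathcal E\text{ and }\|\nabla F(\widehat x)\|\le\alpha^2\big)\le1/4 .
\]
\end{lemma}

\begin{proof}
By conditioning on its internal randomness, we may take the algorithm to be deterministic. Define
\[
F^{(t)}(x):=\tfrac12\|x\|^2-\Psi(y_1(x),\dots,y_t(x),0,\dots,0)
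+\sum_{j\le t}W_j(x)-\sum_{j<t}H_j(x).
\]
This function involves only the $f_j$ and $w_j$ with $j\le t$, and it involves $w_t$ only through
$W_t$.

Consider a simulation with a \emph{level}, initially $0$. Suppose a comparison is proposed at level
$t$. If one of its two endpoints lies in $\Gamma_t$, first raise the level to $t+1$. Then answer using
the function indexed by the resulting level. The simulation uses the same noises as the real run.

\emph{Step 1: later stages stay hidden.} Let $\mathcal B$ be the event that some endpoint or output
$x$, proposed at level $t$, has $|y_j(x)|>\delta$ or $x\in\Omega_j$ for some $j>t$. Fix $j$ and
condition on the noises, all the $w_i$, and $f_1,\dots,f_{j-1}$. This determines every point proposed
at a level below $j$. The vector $f_j$ remains uniform on the unit sphere of a subspace of dimension
at least $d/2$. Apply (F2) to $\inner{f_j}{\pi(x)}$, and Lemma~\ref{lem:miss} with $a=x-z_{j-1}$. Since
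$\delta/R=\alpha^2/(20T)$,
\[
\PP(\mathcal B)\le(2N+1)\,T\cdot Ce^{-cd/T^2}\le1/20 .
\]

\emph{Step 2: the simulation is faithful.} On $\mathcal E\setminus\mathcal B$, by \eqref{eq:prefix},
every endpoint proposed at a level $t<T$ satisfies
\[
F(x)=F^{(t)}(x)-H_t(x)=F^{(t+1)}(x).
\]
If the level is not raised, $H_t$ vanishes at both endpoints. In either case the simulated answer is
the real one, as it also is at level $T$. By induction, the two runs coincide. If the final level is
below $T$, then $|y_T(\widehat x)|\le\delta$, and the output fails by Lemma~\ref{lem:stationary}.

\emph{Step 3: each level is slow.} Let $\tau_t$ be the index of the comparison that raises the level
to $t$, with $\tau_0=0$ and $\tau_t=\infty$ if there is none. For $t<T$, let
$\mathcal A_t:=\{\tau_t<\infty,\ \tau_{t+1}\le\tau_t+N_1\}$. Whether $\tau_t=i$, and in that case the
$i$th query, is determined by the $f_j$, by $w_0,\dots,w_{t-1}$ and by the noises before index $i$.
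Condition on these. Then $w_t$ and the remaining noises keep their original independent laws.

Continue the run with the level frozen at $t$. It agrees with the simulation up to and including the
first proposal that hits $\Gamma_t$. The mean of an answer depends on $w_t$ only through
$W_t(x+\mu u)-W_t(x-\mu u)$. By Lemma~\ref{lem:well}(iv), its squared gradient in $w_t$ is at most
$\mathsf B:=32\alpha^2/(m+1)$.

At most $N_1$ such answers determine the comparisons with indices in $(i,i+N_1]$. List
$(x-z_t)/(2\alpha)$ for each of their at most $2N_1\le e^{d/2}$ endpoints $x$. On $\mathcal A_t$, this
list contains a point within $1/20$ of $w_t$. Lemma~\ref{lem:info} gives
$\PP(\mathcal A_t)\le8\alpha^2+2/d\le1/10$.

\emph{Step 4: assembly.} Reaching level $T$ within $N\le N_1T/2$ comparisons requires at least $T/2$
of the events $\mathcal A_t$. By Markov's inequality, this has probability at most $1/5$. Adding
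$\PP(\mathcal B)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Set
\[
b:=\frac{L_0\varepsilon}{L\alpha^2},\qquad a:=\frac{b\varepsilon}{\alpha^2},\qquad
T:=\Big\lfloor\frac{\Delta}{a\Delta_0}\Big\rfloor,\qquad\sigma_0:=\frac\sigma a .
\]
By \eqref{eq:class}, on $\mathcal E$ the function $aF(x/b)$ satisfies Assumption~\ref{as:smooth}. Its
$\varepsilon$-stationary points correspond to the $\alpha^2$-stationary points of $F$. Its comparisons
at noise level $\sigma$ are rescaled comparisons of $F$ at noise level $\sigma_0$, along the same menu.

We have $T\asymp K$, $\sigma_0\asymp S$ and $m\le d$, so Assumption~\ref{as:regime} implies the
hypotheses of Lemma~\ref{lem:normalized}. Since $\PP(\mathcal E)\ge0.9$, any algorithm with $N$
comparisons succeeds with probability at most $0.25/0.9<2/3$ on some admissible instance. Hence
$\NN(\U)\ge N_1T/2\ge c\,d^2(m+1)S^2K$, and $S^2K=\sigma^2L^3\Delta/\varepsilon^6$.
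\end{proof}

\section{Complexity}\label{app:complexity}

\subsection{Capture numbers}

\begin{lemma}[Three families]\label{lem:capture}
We have $m(\U)+1\ge cd/k$ in each of the following cases:
(a) $|\U|\le n$ with $n\ge d$, and $k=\log_2(2n/d)$;
(b) $\U$ consists of $s$-sparse vectors, and $k=s$;
(c) $\U$ consists of $d_1\times d_2$ matrices of rank at most $r$ with $d_1\le d_2$, and $k=rd_2$.
\end{lemma}

\begin{proof}
It suffices to show that $\E|g|_m\le\alpha$ for integers $1\le m\le c_1d/k$, where $c_1$ is a small
universal constant.

(a) The set $\Sigma_m$ is a union of at most $\binom nm$ subspaces of dimension at most $m$. By (F2),
$(\E|g|_m)^2\le Cm\log(en/m)/d$. The function $m\log(en/m)$ increases on $(0,n]$, so
\[
\frac md\log\frac{en}m\le\frac{c_1}k\Big(\log\frac nd+\log k+\log\frac e{c_1}\Big)
\le c_1\Big(2+\log\frac e{c_1}\Big).
\]
The right side tends to zero with $c_1$.

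(b) Every element of $\Sigma_m$ is $ms$-sparse. Apply (a) to the coordinate axes.

(c) Every element of $\Sigma_m$ has rank at most $mr$, so $|g|_m\le\sqrt{mr}\,\|g\|_{\rm op}$. Now use
the Gaussian matrix bound $\E\|g\|_{\rm op}\le(\sqrt{d_1}+\sqrt{d_2})/\sqrt d$ \citep{vershynin}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The lower bounds follow from Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:capture}. For the upper
bounds, use Theorem~\ref{thm:main}(b). In (a) take $k=\lfloor\log_2(2n/d)\rfloor$. The probes then span
at most $d\,2^{k-1}\le n$ lines, and one menu element per line suffices. In (b) take $k=s$. In (c) take
blocks consisting of $r$ rows, the last possibly smaller, so that $k=rd_2$.
\end{proof}

\subsection{Lipschitz Hessians}

\begin{proof}[Proof of Theorem~\ref{thm:hessian}]
\emph{Lower bound.} Let $w\sim\mathcal N(0,I_d/(4d))$. Suppose $\widetilde W$ has a $\Lambda$-Lipschitz
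Hessian and satisfies, for all $x$, $t$ and $u\in\U$,
\begin{equation}\label{eq:three}
\|\nabla\widetilde W\|\le C,\qquad
\|\nabla\widetilde W(x+tu)-\nabla\widetilde W(x)\|^2\le\mathsf B,\qquad
\PP\big(\|\nabla\widetilde W(-w)+2w\|>\tfrac1{20}\big)\le\tfrac1{10}.
\end{equation}
Put $F(x):=a\widetilde W(x/b-w)$ with $b^2=50\Lambda\varepsilon/Q$ and $a=50\varepsilon b$. This
function is admissible, and $\nabla F(0)=50\varepsilon\nabla\widetilde W(-w)$. If $\widehat g$ is the
output of a successful algorithm, then $-\widehat g/(100\varepsilon)$ is within $1/100+1/40<1/20$ of
$w$ with probability greater than $1/2$. For Gaussian noise, Lemma~\ref{lem:info} gives
\[
N\ge\frac{d^2\sigma^2}{a^2\mathsf B}=\frac{d^2\sigma^2Q}{50^3\Lambda\mathsf B\varepsilon^3}.
\]

We apply this twice. First, let $\widetilde W$ be a smooth radial function with a fixed profile, equal
to $\|x\|^2$ for $\|x\|\le1$ and constant for $\|x\|\ge2$. It satisfies \eqref{eq:three} with
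$\Lambda,\mathsf B\le C$, which gives the term $d^2$.

Second, let $\widetilde W(x):=\E W(x+w')$, where $w'$ is an independent copy of $w$ and $m=m(\U)$.
Averaging preserves (i) and (iv) of Lemma~\ref{lem:well}, so $\mathsf B=32/(m+1)$. Translating the
density of $w'$ by $h$ changes it by at most $2\sqrt d\|h\|$ in $L^1$. As $\|\nabla^2W\|\le2$ almost
everywhere, we may take $\Lambda=4\sqrt d$. Finally, let $\zeta:=w'-w\sim\mathcal N(0,I_d/(2d))$. By
Jensen's inequality, Lemma~\ref{lem:well}(iii) on $\{\|\zeta\|\le1\}$, and (F2) on its complement,
\[
\E\|\nabla\widetilde W(-w)+2w\|\le\E\|\nabla W(\zeta)-2\zeta\|\le4\alpha+Ce^{-cd}\le5\alpha .
\]
Markov's inequality and $\alpha\le10^{-3}$ give the last condition in \eqref{eq:three}. This yields the
term $d^{3/2}(m+1)$. Lemma~\ref{lem:capture}(b) specializes it to sparse menus.

\emph{Upper bound.} Split $[d]$ into $s$ groups of sizes $J_1,\dots,J_s\in[d/(2s),2d/s]$. Choose one
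uniformly signed coordinate from each group, uniformly and independently, and let $u$ be their sum.
There are at most $(4d/s)^s$ such vectors. Compare at centre $0$, and set
$\widehat g_i:=J_jYu_i/(2\mu)$ for $i$ in group $j$. Let $u^{(j)}$ be $u$ with group $j$ set to zero.
As in Lemma~\ref{lem:block},
\[
\E\widehat g_i=\E\,\frac{F(\mu u^{(j)}+\mu e_i)-F(\mu u^{(j)}-\mu e_i)}{2\mu},
\qquad\text{so}\qquad
\big|\E\widehat g_i-\E\partial_iF(\mu u^{(j)})\big|\le\frac{Q\mu^2}6 .
\]
Both $u$ and $u-u^{(j)}$ have mean zero, and the latter is independent of $u^{(j)}$. Taylor's theorem
for $\nabla F$ gives
\[
\|\E\nabla F(\mu u)-\E\nabla F(\mu u^{(j)})\|\le Q\mu^2/2,\qquad
\|\E\nabla F(\mu u)-\nabla F(0)\|\le Q\mu^2s/2 .
\]
The bias is thus at most $Q\mu^2(\sqrt d/6+\sqrt s/2+s/2)$. It is at most $\varepsilon/3$ for
$\mu^2:=\varepsilon/(3Q(s+\sqrt d))$.

The noiseless difference quotient is within $Q\mu^2s^{3/2}/6\le\varepsilon\sqrt s/18$ of
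$\inner{\nabla F(0)}u$, and $\E\inner{\nabla F(0)}u^2\le2sM^2/d$. Hence
\[
\E\|\widehat g\|^2\le\frac{4d^2}s\Big(\frac{4sM^2}d+\frac{s\varepsilon^2}{162}+\frac{\sigma^2}{4\mu^2}\Big)
\le Cd^2\Big(1+\frac{\sqrt d}s\Big)\frac{\sigma^2Q}{\varepsilon},
\]
using $\varepsilon^2\le M^2\le\sigma^2Q/\varepsilon$. Averaging the stated number of estimates, with
fresh probes, gives mean squared error at most $\varepsilon^2/3$. Markov's inequality completes the
proof.
\end{proof}

\section{A frame drawn once}\label{app:frame}

\begin{proof}[Proof of Proposition~\ref{prop:frame}]
Let $O\in SO(d)$ be Haar distributed, with columns $o_i$. Define
\[
b_x(o):=\frac{F(x+\mu o)-F(x-\mu o)}{2\mu}-\inner{\nabla F(x)}o,\qquad
\beta_x(O):=\Big(\sum_{i\le d}b_x(o_i)^2\Big)^{1/2}.
\]
Thus $\beta_x(O)$ is the norm of the bias of central differences in the frame $O$.

\emph{Step 1: the bias is small at all centres at once.} The function $b_x$ is odd, and its gradient
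$\frac12[\nabla F(x+\mu o)+\nabla F(x-\mu o)]-\nabla F(x)$ has norm at most $L\mu$ on the unit ball. By
(F2), $\E b_x(o_i)^2\le CL^2\mu^2/d$, so $\E\beta_x\le CL\mu$. Moreover, $\beta_x(O)$ is
$L\mu$-Lipschitz in $O$ and $2L\sqrt d$-Lipschitz in $x$. A ball of radius $D$ has a
$(\mu/\sqrt d)$-net of size at most $(1+2D\sqrt d/\mu)^d$. Applying (F2) over this net gives
\begin{equation}\label{eq:uniform}
\E\sup_{\|x\|\le D}\beta_x(O)\le CL\mu\sqrt{\log(3+2D\sqrt d/\mu)} .
\end{equation}

\emph{Step 2: normalized descent.} Put $h:=\varepsilon/(9L)$, $T:=\lceil81K\rceil$ and $D:=Th$. With
$\mu:=c\varepsilon/(L\sqrt{\log(dK)})$ and $c$ small, \eqref{eq:uniform} is at most $\varepsilon/24$.
Start at $x_0=0$. At $x_t$, average $q:=\lceil144d\sigma^2/(\mu^2\varepsilon^2)\rceil$ difference
quotients along each $o_i$, and let $\widehat g_t$ have these averages as its coordinates in the frame.
Set $x_{t+1}:=x_t-h\widehat g_t/\|\widehat g_t\|$, with no move if $\widehat g_t=0$.

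All iterates lie in the ball of radius $D$, so \eqref{eq:uniform} applies although they depend on $O$.
The noise in $\widehat g_t$ has second moment at most $d\sigma^2/(4\mu^2q)\le(\varepsilon/24)^2$. Hence
$\E\|\widehat g_t-\nabla F(x_t)\|\le\varepsilon/12$. Smoothness gives
\[
F(x_{t+1})\le F(x_t)-h\|\nabla F(x_t)\|+2h\|\widehat g_t-\nabla F(x_t)\|+Lh^2/2 .
\]
A uniformly chosen $\widehat x$ among $x_0,\dots,x_{T-1}$ therefore satisfies
$\E\|\nabla F(\widehat x)\|\le\varepsilon/9+\varepsilon/6+\varepsilon/18=\varepsilon/3$. Markov's
inequality gives success with probability $2/3$. The number of comparisons is
$Tdq\le Cd^2S^2K\log(dK)$.
\end{proof}

\end{document}
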